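\documentclass{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\of}{\overline{f}}
\newcommand{\og}{\overline{g}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{The five-point threshold for finite mean queue length in a
discrete-time on/off system with batched arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns a unit rate queue fed by Clegg's Markov modulated on/off
source with bounded batches. The expected queue length is finite exactly when
the on periods have finite variance. The same criterion is shown to hold for
every stationary process which has the joint distribution of the source on
every set of five time slots. Four slots are not enough: there is a source with
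infinite expected queue length which agrees on every four slots with an ergodic
process whose queue has all moments finite. For the moment of order $s\ge1$ the
exact number of slots needed is $2\lfloor s\rfloor+3$. For log-convex power law
on periods giving a non-integer queue tail index $\alpha>1$, agreement on
$2\lfloor\alpha\rfloor+3$ slots fixes the tail up to constants, while agreement
on one slot fewer allows an exponential tail.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper determines how much must be known about the correlations of an on/off
source in order to tell whether its queue has a finite mean. The system is the
one solved by Clegg \cite{clegg}.
\begin{itemize}
\item Each {\em off\/} slot is followed by $F\ge0$ {\em on\/} slots and then by
another {\em off\/} slot. The successive values of $F$ are iid with
$\Prob{F=i}=f_i$.
\item An {\em off\/} slot brings no work. The {\em on\/} slots bring iid batches
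with distribution $g$ on $\{1,\dots,m\}$ and mean $\og>1$. Here $m$ is finite.
\item The server completes one unit of work per slot and the utilisation $\rho$
is below one.
\end{itemize}

With $\of=\E{F}$, the equilibrium queue length satisfies \cite{clegg}
\begin{equation}
\E{Q}=\frac{\og(\og-1)\,\mathrm{var}(f)+\of(1+\of)\,\mathrm{var}(g)}
{2(1+\of)^2(1-\rho)}.
\label{eqn:clegg}
\end{equation}
In particular $\E{Q}$ is infinite when $F$ has infinite variance, which is the
case used to model long-range dependence \cite{cleggdodson}. A traffic model is
usually fitted through its correlations, and only second moments appear in
\eqref{eqn:clegg}. One might therefore hope that at least the verdict ``finite''
or ``infinite'' carries over to any traffic with the correlations of the model.

Call a process a {\em $k$-copy\/} of the source if the two have the same joint
distribution on every set of $k$ slots, however far apart the slots are. A
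$2$-copy has the marginal distribution and the whole autocorrelation function of
the source. A $4$-copy also has all its third and fourth order correlations. The
following results are proved.
\begin{itemize}
\item For every source and every $s\ge1$, the queue of a stationary
$(2\lfloor s\rfloor+3)$-copy has a finite $s$th moment if and only if
$\E{F^{s+1}}<\infty$ (Theorem \ref{thm:positive}). For the mean, five slots are
enough.
\item This number cannot be lowered. For every $s\ge1$, every $g$ and every
$\rho\in(0,1)$ there is a source with $\E{Q^s}=\infty$ which has a stationary
ergodic $(2\lfloor s\rfloor+2)$-copy whose queue has all moments finite (Theorem
\ref{thm:critical}).
\item If $f$ is log-convex and $\E{F^{j+\eta}}<\infty$ for an integer $j\ge1$ and
some $\eta>0$, then there is a stationary ergodic $2j$-copy whose queue has an
exponential tail (Theorem \ref{thm:convex}). The case $j=1$ includes long-range
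dependent sources with every Hurst parameter in $(1/2,1)$.
\item If the autocovariance is asymptotic to a positive multiple of
$t^{-\alpha}$ with $0<\alpha<1$, and the load exceeds an explicit level, then
every stationary $3$-copy has infinite expected queue length (Theorem
\ref{thm:three}).
\end{itemize}

Section \ref{sec:model} sets up the model and describes earlier work. Section
\ref{sec:bound} bounds the queue of an arbitrary copy and section
\ref{sec:construct} constructs the copies with short queues. Section
\ref{sec:example} applies the results to a power law source.

\section{The queuing model and its copies}
\label{sec:model}

Let $0<f_0<1$ and $\of<\infty$. Let $\{X_t:t\in\mathbb{Z}\}$ be the stationary
Markov chain which moves from $i>0$ to $i-1$, and from $0$ to $i$ with
probability $f_i$. The {\em on\/} indicator is $Z_t=\ind{X_t>0}$ and the arrivals
are $Y_t=G_tZ_t$, where the $G_t$ are iid with distribution $g$ and independent
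of the chain. The word {\em source\/} always means such a process $Y$ with
$m<\infty$, $\og>1$ and $\rho=\E{Y_0}<1$.

Two random families with the same index set are {\em $k$-copies\/} of each other
if their restrictions to any set of at most $k$ indices have the same law. A copy
$Y'$ of a source need not be Markov modulated and need not have independent
{\em on\/} periods. If $Y'$ is stationary, the equilibrium length of the queue
$Q'_{t+1}=[Q'_t+Y'_t-1]^+$ is taken to be Loynes' variable
\[
Q'=\sup_{n\ge0}\,(S'_n-n),\qquad S'_n=Y'_{-1}+\dots+Y'_{-n}.
\]

\subsection{Related work}

For the source itself the effect of long {\em on\/} periods is well understood.
Jelenkovi\'c and Lazar \cite{jl} give tail asymptotics for fluid queues with
subexponential {\em on\/} periods. Clegg, Landa and Rio \cite{clr} extend the
infinite mean to on/off processes with iid heavy-tailed {\em on\/} periods and
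general {\em off\/} periods. Takine \cite{takine} obtains explicit means for
priority queues fed by several streams with geometric {\em off\/} periods. All of
these make assumptions about whole {\em on\/} periods, which are not properties
of the distributions on a bounded number of slots.

The closest work in subject asks which orders of correlation matter to a queue.
Li and Hwang \cite{li} found the power spectrum of the input to be much more
influential than its higher spectra. Hajek and He \cite{hajek} and Andersen and
Nielsen \cite{andersen} gave inputs with equal second order statistics and very
different queues. Casale, Zhang and Smirni \cite{casale} showed on measured
traces that fitting higher order statistics improves predictions. The results
below move from second order to every order, separate finite from infinite
moments, and locate the order at which this separation stops. No earlier exact
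threshold of this kind for an on/off source seems to be known.

In computer science, $k$-copies are called $k$-wise indistinguishable
\cite{bivw}. Copies of iid sequences have been studied for random walks
\cite{bkr} and for linear probing, where five-wise independence guarantees
constant expected cost and four-wise independence does not \cite{ppr,pt}. In
those examples a copy produces congestion which the original lacks. The problem
here is the opposite one, since the copy has to avoid congestion which the
original has.

Several tools are borrowed. The upper bound in Theorem \ref{thm:positive} is the
usual moment method. Polynomial duality and the moment problem, used in Lemma
\ref{lem:moment}, were applied to $k$-wise independence by Benjamini,
Gurel-Gurevich and Peled \cite{bgp}. The representation of a renewal process by
random intervals goes back to Kendall \cite{kendall} and Mandelbrot
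\cite{mandelbrot}. The exchange of multisets in Lemma \ref{lem:step} is what
design theory calls a trade.

\subsection{Basic properties}

The chain has equilibrium probabilities $\pi_i=\pi_0\Prob{F\ge i}$ with
$\pi_0=1/(1+\of)$, and $\rho=\og(1-\pi_0)$. Write $X$ for $X_0$. Then
$\E{X^s}<\infty$ if and only if $\E{F^{s+1}}<\infty$, and
\[
\tau(n):=\Prob{X\ge n}=\Prob{Z_0=\dots=Z_{n-1}=1}.
\]
For a stationary copy and $x,\delta>0$, the definition of $Q'$ and the bound
$S'_n\le mn$ give
\begin{align}
\Prob{Q'\ge\delta n}&\ge\Prob{S'_n\ge(1+\delta)n},\label{eqn:qlow}\\
\Prob{Q'\ge x}&\le\Prob{S'_n\ge n\text{ for some }n\ge x/m}.\label{eqn:qup}
\end{align}

Three facts about copies follow from the definition. If independent families are
replaced by independent $k$-copies, then any slot by slot function of them, such
as their maximum or product, is replaced by a $k$-copy. A mixture of $k$-copies
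is a $k$-copy of the corresponding mixture. Two binary families are $k$-copies if,
for each set of at most $k$ slots, they have the same probability of being one
throughout that set.

Call a binary family $\zeta$ {\em $q$-sparse\/} if
$\Prob{\zeta_t=1\text{ for all }t\in A}\le q^{|A|}$ for every finite $A$. A union
bound shows that the maximum of independent $q_i$-sparse families is
$(\sum_iq_i)$-sparse. If $\zeta$ is $q$-sparse and $\theta>0$, then expanding
$\prod_{t\in A}(1+(e^\theta-1)\zeta_t)$ gives
\begin{equation}
\E{e^{\theta\sum_{t\in A}\zeta_t}}\le e^{q(e^\theta-1)|A|}.
\label{eqn:sparse}
\end{equation}
Finally, consider a bounded stationary process with a finite range of dependence.
Its average over $n$ slots exceeds its mean by a fixed amount with probability
exponentially small in $n$. This is Hoeffding's inequality \cite{hoeffding}
applied to each of finitely many residue classes.

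\subsection{Notation}

The remaining conventions are as follows.
\begin{itemize}
\item $v_r(n)$ --- the truncated moment $\E{\min(X/n,1)^r}$.
\item $D_n$ --- the excess {\em on\/} fraction
$n^{-1}\sum_{t=0}^{n-1}Z_t-(1-\pi_0)$.
\item $\vee$ --- the slot by slot maximum. A set of slots is identified with its
indicator.
\item $p$-noise --- iid binary variables with mean $p$.
\item $c,C$ --- positive constants which may change from line to line. They may
depend on the processes and on fixed exponents, but not on window lengths or on
the queue level $x$.
\item $a\asymp b$ --- the relation $cb\le a\le Cb$.
\end{itemize}

\section{Bounding the queue of a copy}
\label{sec:bound}

\subsection{Moments of the time spent on}

\begin{lemma}\label{lem:dn}
For each integer $i\ge1$,
$\E{D_n^{2i}}\le C\left(v_1(n)^i+v_{2i-1}(n)\right)$.
\end{lemma}

\begin{proof}
Let $F_0,F_1,\dots$ be iid with distribution $f$ and independent of $X_0$, and
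let the chain move to $F_t$ when $X_t=0$. Write $\hat X_t=\min(X_t,n)$ and
$\hat F_t=\min(F_t,n)$. Then
\[
\hat X_{t+1}-\hat X_t=-1+\ind{X_t>n}+\ind{X_t=0}(1+\hat F_t).
\]
Both sides have mean zero. Summing over $0\le t<n$ gives
\[
(1+\mathrm{E}[\hat F_0])D_n=\frac{\hat X_0-\hat X_n}{n}
+\frac1n\sum_{t=0}^{n-1}\left(\ind{X_t>n}-\Prob{X>n}\right)+\frac Mn,
\]
where $M=\sum_{t=0}^{n-1}\ind{X_t=0}(\hat F_t-\mathrm{E}[\hat F_0])$. The first
two terms on the right have $2i$th moments at most $Cv_{2i}(n)$ and
$2\Prob{X>n}$, and both of these are at most $Cv_{2i-1}(n)$.

The Burkholder--Rosenthal inequality \cite[Theorem 2.12]{hall} bounds the $2i$th
moment of a martingale, up to a constant depending on $i$, by the $i$th moment of
the sum of its conditional variances plus the sum of the $2i$th moments of its
increments. Thus
\[
\E{M^{2i}}\le C\left((n\mathrm{E}[\hat F_0^2])^i+n\mathrm{E}[\hat F_0^{2i}]\right).
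\]
For $r\ge1$,
\[
\mathrm{E}[\hat F_0^{r+1}]\le(r+1)\sum_{l=1}^nl^r\Prob{F\ge l}
\le\frac{r+1}{\pi_0}\,n^rv_r(n).
\]
Taking $r=1$ and $r=2i-1$ completes the proof.
\end{proof}

\subsection{Detecting a long on period}

An {\em off\/} slot makes the past of the source independent of its future. If
two distant windows are both atypical, the slots between them are therefore
likely to be {\em on}. Each window can be tested with a square and the middle
with a single slot, so this statement involves only $2+1+2$ slots at a time.

\begin{lemma}\label{lem:detect}
Let $j\ge2$, let $Y'$ be a stationary $(2j+1)$-copy of a source and let
$\delta=(\og-1)/2$. Then
\begin{equation}
\tau(3n)\le C\left(\Prob{Q'\ge\delta n}+v_1(n)^j+v_1(n)v_{2j-3}(n)\right).
\label{eqn:detect}
\end{equation}
\end{lemma}

\begin{proof}
Let $A=D_n^2$. Let $B$ be the $(2j-2)$th power of the excess {\em on\/} fraction
in the window $[2n,3n)$, and let $L=n^{-1}\sum_{t=n}^{2n-1}Y_t$. Both $A$ and $B$
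lie in $[0,1]$. For $n\le t<2n$, the independence of $G_t$ and the Markov
property give
\begin{align*}
\E{AB(\og-Y_t)}&=\og\pi_0\E{A\mid X_t=0}\E{B\mid X_t=0}\\
&\le\frac{\og}{\pi_0}\E{A}\E{B}.
\end{align*}
If $X_0\ge3n$ then $AB=\pi_0^{2j}$. Averaging over $t$ and using
$\og-1-\delta=\delta$,
\[
\E{AB(L-1-\delta)}\ge\delta\pi_0^{2j}\tau(3n)-\frac{\og}{\pi_0}\E{A}\E{B}.
\]
Since $Z_t=\ind{Y_t>0}$, the variable $AB(L-1-\delta)$ is a sum of functions of
at most $2j+1$ of the $Y_t$. Its expectation is therefore the same for $Y'$. For
$Y'$ the expectation is at most $m\Prob{S'_n\ge(1+\delta)n}$. Now apply
\eqref{eqn:qlow}, and Lemma \ref{lem:dn} with $i=1$ and $i=j-1$.
\end{proof}

\subsection{Queuing results}

\begin{theorem}\label{thm:positive}
Let $j\ge2$ be an integer and let $Y'$ be a stationary $(2j+1)$-copy of a source.
\begin{enumerate}
\item[(a)] If $1\le s<j$, then $\E{(Q')^s}<\infty$ if and only if
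$\E{F^{s+1}}<\infty$.
\item[(b)] If $\tau(n)\asymp n^{-\alpha}$ with $0<\alpha<j$, then
$\Prob{Q'\ge x}\asymp x^{-\alpha}$ for $x\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em An upper bound.} The sum $\sum_{t=0}^{n-1}(Y_t-\rho)$ equals
$\og nD_n+\sum_{t=0}^{n-1}Z_t(G_t-\og)$. Given $Z$, the last sum has independent
bounded terms of mean zero, so its $2j$th moment is at most $Cn^j$. Also
$v_1(n)\ge(1-\pi_0)/n$. Moments of order $2j$ are shared by the copy, so Lemma
\ref{lem:dn} and Markov's inequality give
\[
\Prob{S'_n\ge n\sqrt\rho}\le C\left(v_1(n)^j+v_{2j-1}(n)\right).
\]
If $S'_N\ge N$, then $S'_n\ge n\sqrt\rho$ for all $N\le n\le N/\sqrt\rho$, and
the sum of $1/n$ over this range is at least $\frac12\log(1/\rho)$. Hence
\eqref{eqn:qup} gives
\begin{equation}
\Prob{Q'\ge x}\le C\sum_{n\ge x/m}\frac{v_1(n)^j+v_{2j-1}(n)}{n}.
\label{eqn:upper}
\end{equation}

{\em Sufficiency in (a).} Suppose that $\E{X^s}<\infty$. By \eqref{eqn:upper},
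\[
\E{(Q')^s}\le C\sum_{n\ge1}n^{s-1}\left(v_1(n)^j+v_{2j-1}(n)\right).
\]
The first part converges because $v_1(n)\le\E{X}/n$ and $s<j$. The second
converges because $\sum_nn^{s-1}\min(X/n,1)^{2j-1}\le CX^s$.

{\em Necessity in (a).} Suppose that $\E{(Q')^s}<\infty$. The first step is to
show that $\E{X}<\infty$. Put $H(n)=nv_1(n)=\sum_{l=1}^n\tau(l)$. The process
$Y'$ is a $5$-copy, so \eqref{eqn:detect} holds with $2$ in place of $j$. As
$\E{Q'}<\infty$,
\[
H(N+1)\le2+3\sum_{n=1}^N\tau(3n)\le C+C\sum_{n=1}^N\frac{v_1(n)}{n}H(n).
\]
The discrete Gronwall inequality gives
\begin{equation}
H(N+1)\le C\exp\Bigl(C\sum_{n=1}^Nv_1(n)/n\Bigr).
\label{eqn:gronwall}
\end{equation}
Since $v_1(n)\to0$, this shows that $H(N)\le C\sqrt N$. Then
$v_1(n)\le C/\sqrt n$, the sum in \eqref{eqn:gronwall} is bounded, and
$\E{X}=\lim H(N)<\infty$.

Now suppose that $\E{X^r}<\infty$ for some $1\le r\le j-1$. As $r\le2j-3$, it
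follows that $v_{2j-3}(n)\le Cn^{-r}$, and \eqref{eqn:detect} becomes
\[
\tau(3n)\le C\left(\Prob{Q'\ge\delta n}+n^{-r-1}\right).
\]
Hence $\E{X^{r'}}<\infty$ whenever $r'\le s$ and $r'<r+1$. Starting from $r=1$,
finitely many steps reach $r=\min(s,j-1)$, and at most one more reaches $s$.

{\em Part (b).} For $r\ge1$, $v_r(n)\le rn^{-r}\sum_{l\le n}l^{r-1}\tau(l)$. This
is always $O(n^{-\min(\alpha,r)}\log n)$, and it is $O(n^{-\alpha})$ if
$r>\alpha$. Since $\alpha<j\le2j-2$, both $j\min(\alpha,1)$ and
$\min(\alpha,1)+\min(\alpha,2j-3)$ exceed $\alpha$. So the last two terms of
\eqref{eqn:detect} are $o(n^{-\alpha})$, which gives the lower bound. The upper
bound follows from \eqref{eqn:upper}.
\end{proof}

\subsection{A simpler test --- heavy load}

For a long-range dependent source at high load, one window is enough.

\begin{theorem}\label{thm:three}
Suppose that a source has $\Gamma(t):=\mathrm{cov}(Z_0,Z_t)\sim at^{-\alpha}$
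with $a>0$ and $0<\alpha<1$, and that
\begin{equation}
\frac{1-\rho}{\og-\rho}<\frac{3(1-\alpha)}{3-\alpha}.
\label{eqn:load}
\end{equation}
Then every stationary $3$-copy has $\Prob{Q'\ge x}\ge cx^{-\alpha}$ for $x\ge1$.
\end{theorem}

\begin{proof}
Let $u_t=\Prob{X_t=0\mid X_0=0}=\pi_0+\Gamma(t)/\pi_0$. The slots $0<t<t+t'$ are
all {\em off\/} with probability $\pi_0u_tu_{t'}$. On expanding, the third joint
central moment of $Z$ at these slots is
$\pi_0\Gamma(t+t')-\Gamma(t)\Gamma(t')/\pi_0$.

Let $W=(S'_n/n-\rho)/\og$. Its second and third moments may be computed from the
source. Terms with a repeated slot contribute $O(1/n)$, and the products
$\Gamma(t)\Gamma(t')$ contribute $O(n^{-2\alpha})$. Summing the other terms,
\[
\E{W^2}\sim\frac{2an^{-\alpha}}{(1-\alpha)(2-\alpha)},\qquad
\E{W^3}\sim\frac{6\pi_0an^{-\alpha}}{(2-\alpha)(3-\alpha)}.
\]
Since $\og\pi_0=\og-\rho$, condition \eqref{eqn:load} provides a $d$ with
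$(1-\rho)/\og<d<3\pi_0(1-\alpha)/(3-\alpha)$. For large $n$,
$\E{W^2(W-d)}\ge cn^{-\alpha}$. As $W$ is bounded, $\Prob{W>d}\ge cn^{-\alpha}$.
Apply \eqref{eqn:qlow} with $\delta=\rho+\og d-1>0$.
\end{proof}

\section{Constructing copies with short queues}
\label{sec:construct}

It is enough to copy the binary process $Z$, since the copy can then be
multiplied by independent batches. The plan is to write $Z$ as noise together
with rare long intervals, and to hide the intervals in the noise.

\subsection{Sources made from random intervals}

Let $a_1,a_2,\dots\ge0$ satisfy $0<\sum_\ell\ell a_\ell<\infty$. Declare each
interval of $\ell$ consecutive slots {\em present\/} with probability
$1-e^{-a_\ell}$, all independently. Let $Z_t=1$ if $t$ lies in a present
interval. The intervals of length one form $(1-e^{-a_1})$-noise.

The number of intervals of length $\ell$ which meet $\{t_1<\dots<t_r\}$ is
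$\ell+\sum_i\min(\ell,t_{i+1}-t_i)$. So these slots are all {\em off\/} with
probability $\pi_0\prod_iu_{t_{i+1}-t_i}$, where
\begin{equation}
\pi_0=e^{-\sum_\ell\ell a_\ell},\qquad u_t=e^{-\sum_\ell\min(\ell,t)a_\ell}.
\label{eqn:cutout}
\end{equation}
Given that a slot is {\em off}, its two sides depend on disjoint sets of
intervals. The {\em off\/} slots therefore form a stationary renewal process, and
$Z$ is the {\em on\/} indicator of a chain as in section \ref{sec:model}, with
$f_0=u_1$. For $\ell\ge n$, at least $n/2$ intervals of length $\ell$ contain a
given run of $\lceil n/2\rceil$ slots. Hence
\begin{equation}
\tau(\lceil n/2\rceil)\ge1-\exp\Bigl(-\frac n2\sum_{\ell\ge n}a_\ell\Bigr).
\label{eqn:cover}
\end{equation}

Call $f$ {\em log-convex\/} if every $f_i$ is positive and
$f_i^2\le f_{i-1}f_{i+1}$ for all $i\ge1$. The sequence
$u_t=\Prob{X_t=0\mid X_0=0}$ is then log-convex too, as de Bruijn and Erd\H{o}s
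showed \cite{dbe}. Indeed $u_2-u_1^2=f_1>0$. For $n\ge2$ and $r=u_n/u_{n-1}$, the
renewal equation gives
\[
u_{n+1}-ru_n=\sum_{i=1}^{n-1}\Bigl(\frac{f_{i-1}f_n}{f_{n-1}}-f_i\Bigr)
(ru_{n-1-i}-u_{n-i}),
\]
which is non-negative by induction. Put
$a_\ell=\log(u_{\ell-1}u_{\ell+1}/u_\ell^2)\ge0$. Since $u_0=1$ and
$u_t\to\pi_0>0$, summing twice recovers \eqref{eqn:cutout}. The probabilities of
being {\em off\/} on finite sets determine the law of $Z$. So every source with
log-convex $f$ is made from random intervals, and it has $a_1>0$.

\subsection{Hiding one long interval}

\begin{lemma}\label{lem:moment}
For each integer $j\ge1$ there is a $c_j\in(0,1]$ with the following property.
Let $0<p\le1/4$, $Np\ge1/c_j$ and $0\le\varepsilon\le c_jp^{j+1}N^{1-j}$.
Consider $N$ bits which are all one with probability $\varepsilon$ and are
$p$-noise otherwise. They have an exchangeable $2j$-copy which never contains
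more than $2pN$ ones.
\end{lemma}

\begin{proof}
The law of $2j$ out of $N$ exchangeable bits is determined by the first $2j$
moments of the total number of ones. So these moments must be matched by a law on
the integers $x\in[0,2pN]$. Put $\sigma=\sqrt{Np}$ and change variable to
$y=(x-Np)/\sigma$. The allowed values become a grid of spacing $1/\sigma$ in
$[-\sigma,\sigma]$ which contains $-\sigma$. The value $x=N$ becomes a number
$h\in[\sigma,\sigma/p]$. Let $B$ be the image of a binomial $(N,p)$ variable. By
the separating hyperplane theorem, it suffices to prove
\begin{equation}
(1-\varepsilon)\E{P(B)}+\varepsilon P(h)\ge0
\label{eqn:dual}
\end{equation}
for every polynomial $P$ of degree at most $2j$ which is non-negative on the
grid. Scale $P$ so that its largest coefficient has modulus one.

There are $c_0>0$ and $\sigma_0\ge2$, depending only on $j$, such that
$\E{P(B)}\ge c_0$ whenever $\sigma\ge\sigma_0$. If not, there is a sequence with
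$\sigma\to\infty$, $p\to p_*$, $P\to P_*\ne0$ and $\limsup\E{P(B)}\le0$. The
grids become dense in the real line, so $P_*\ge0$ everywhere. The cumulant of $B$
of order $r\ge3$ is $O(\sigma^{2-r})$, so the moments of $B$ converge to those of
a centred normal law with variance $1-p_*\ge3/4$. The mean of $P_*$ under this
law is positive, which is a contradiction.

Next take a grid point $a\in[\sigma/2,\sigma]$ and define
\[
\lambda_+=\Bigl(\frac ha\Bigr)^{2j-1}\frac{h+\sigma}{a+\sigma},\qquad
\lambda_-=\Bigl(\frac h\sigma\Bigr)^{2j-1}\frac{h-a}{a+\sigma}.
\]
These weights lie in $[0,Cp^{-2j}]$, where $C$ depends only on $j$. They satisfy
$\lambda_+a^i+\lambda_-(-\sigma)^i=h^i$ for $i=2j-1$ and $i=2j$. Only the terms
of degree at most $2j-2$ survive in $P(h)-\lambda_+P(a)-\lambda_-P(-\sigma)$. As
$P(a)$ and $P(-\sigma)$ are non-negative,
\[
P(h)\ge-Cp^{-2j}\sigma^{2j-2}=-Cp^{-j-1}N^{j-1}.
\]
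The left side of \eqref{eqn:dual} is thus at least $c_0/2-Cc_j$. Choose
$c_j\le\sigma_0^{-2}$ small enough to make this positive.
\end{proof}

The lemma will be applied to {\em patches}. A patch with parameters $(n,p)$ is a
family $\xi\vee U$ on at most $4n$ slots. Here $\xi$ is $p$-noise and $U$ is an
independent random set which is either empty or has at least $n$ elements.
Suppose that
\begin{equation}
p\le1/4,\qquad np\ge1/c_j,\qquad
\varepsilon:=\Prob{U\ne\emptyset}\le c_jp^{j+1}(4n)^{1-j}.
\label{eqn:patch}
\end{equation}
Draw $U^*$ from the law of $U$ given $U\ne\emptyset$, taking $U^*=\emptyset$ if
$\varepsilon=0$. The patch is obtained by filling $U^*$ with ones with probability
$\varepsilon$ and leaving the noise alone otherwise. The {\em flattened\/} patch
has instead the copy from Lemma \ref{lem:moment} on $U^*$, and independent
$p$-noise elsewhere. By conditioning on $U^*$, it is a $2j$-copy of the patch. It
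is also $2p$-sparse, because $r$ given bits out of $N$ exchangeable bits with at
most $2pN$ ones are all one with probability at most $(2p)^r$.

\subsection{Log-convex sources}

\begin{theorem}\label{thm:convex}
Let $j\ge1$ be an integer. Suppose that a source has log-convex $f$ and that
$\E{F^{j+\eta}}<\infty$ for some $\eta>0$. Then it has a stationary ergodic
$2j$-copy with $\Prob{Q'\ge x}\le Ce^{-cx}$.
\end{theorem}

\begin{proof}
Represent $Z$ by random intervals. The moment condition gives
$\tau(n)=O(n^{1-j-\eta})$, so by \eqref{eqn:cover},
\begin{equation}
2n\sum_{\ell\ge n}a_\ell=O(n^{1-j-\eta}).
\label{eqn:rare}
\end{equation}
Fix $0<\beta<\min(1,\eta/(j+1))$. Let $n$ run over the powers of two from a large
$n_0$ onwards, and put $p_n=n^{-\beta}$ and $q=4\sum_np_n$. Take $n_0$ so large
that $\rho+2mq<1$ and $\prod_n(1-p_n)^2\ge e^{-a_1}$. The noise in $Z$ is then the
maximum of two independent $p_n$-noises for each $n$ and an independent remainder.
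Let $Z^\circ$ be the maximum of this remainder and the present intervals with
lengths $2\le\ell<n_0$.

Fix an offset $o_n$ for each $n$. For $i\in\mathbb{Z}$ form a patch on
$o_n+[2ni,2n(i+2))$ as follows. Its set $U$ is the union of the present intervals
with length in $[n,2n)$ and left end in $o_n+[2ni,2n(i+1))$. Its noise is taken
from the first $p_n$-noise if $i$ is even and from the second if $i$ is odd. The
patches and $Z^\circ$ are independent and their maximum is $Z$. By
\eqref{eqn:rare} and the choice of $\beta$, every patch satisfies
\eqref{eqn:patch} once $n_0$ is large.

Flatten all the patches independently and let $\zeta$ be their maximum. Then
$Y'=G(Z^\circ\vee\zeta)$ is a $2j$-copy of $Y$, whatever the offsets. Patches with
the same $n$ and the same parity of $i$ are disjoint, so $\zeta$ is $q$-sparse. By
\eqref{eqn:sparse} with $e^\theta=2$, the probability that $\zeta$ has at least
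$2qw$ ones in $w$ given slots is at most $(e/4)^{qw}$. The process $GZ^\circ$ has
a finite range of dependence and mean at most $\rho$. Since
$Y'\le GZ^\circ+m\zeta$ and $\rho+2mq<1$, it follows that
$\Prob{S'_w\ge w}\le Ce^{-cw}$, uniformly in the offsets.

Finally let $o_n$ be the residue modulo $2n$ of a single uniformly distributed
$2$-adic integer, and generate each patch from independent randomness attached to
its first slot. Then $Y'$ is a factor of the product of the $2$-adic odometer and
an iid process, so it is stationary and ergodic. The tail bound follows from
\eqref{eqn:qup}.
\end{proof}

\subsection{The critical case}

Theorem \ref{thm:convex} gives $4$-copies only of sources with $\E{Q}<\infty$. The
reason is that each scale takes its own share $p_n$ of the noise, and the shares
must be summable. To reach $\E{F^j}=\infty$, the same noise will be used at
infinitely many scales.

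Fix $j\ge2$, $g$ and $\rho\in(0,1)$, and put
\[
\gamma=\frac{\min(\rho,1-\rho)}{2m},\qquad p=\frac{\gamma}{20},\qquad
\kappa=\tfrac12c_jp^{j+1}4^{1-j}.
\]
Lengths $n_1<n_2<\cdots$ with $n_l\ge2^l$ will be chosen in turn. Let $Z^{(l)}$ be
made from random intervals with
\[
e^{-a_1}=(1-p)^2,\qquad a_n=\kappa n^{-j}\quad\text{for }n\in\{n_1,\dots,n_l\},
\]
and all other $a_\ell$ zero. The intervals longer than one cover a given slot with
probability at most $\kappa\sum_in_i^{1-j}\le p$.

For an integer $b\ge1$, cut $\mathbb{Z}$ into {\em blocks\/} $[ib,(i+1)b)$. Let
$\mu$ be the law on $\{0,1\}^b$ of the union of the present intervals contained in
one block. Then $Z^{(l)}$ is the maximum of iid blocks with law $\mu$ and an
independent set $V^\times$, the union of the present intervals not contained in a
block. Replace $\mu$ by any $2j$-copy $\mu'$, keep $V^\times$, and shift by a
uniform offset in $[0,b)$. Call the result a {\em block copy\/} of $Z^{(l)}$. It is
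a stationary ergodic $2j$-copy.

The next lemma adds one more length while changing the copy very little. The new
intervals are first hidden in the noise. The old ones are then hidden again by
exchanging blocks distributed like $\mu$ for blocks distributed like $\mu'$.

\begin{lemma}\label{lem:step}
Let $Z'$ be a block copy of $Z^{(l)}$ with block length $b$. For each large
integer $R$, take $n_{l+1}=bR^2$. There are block copies $Z'_R$ of the
corresponding $Z^{(l+1)}$ which converge in law to $Z'$ as $R\to\infty$ and
satisfy
\begin{equation}
\Prob{Z'_R\text{ has at least }\gamma w\text{ ones in }[0,w)}\le Ce^{-cw},
\label{eqn:uniform}
\end{equation}
with $c$ and $C$ independent of $R$ and $w$.
\end{lemma}

\begin{proof}
Write $n=bR^2$. The new block length is $\tilde b=2n3^n$. Intervals
$[i\tilde b,(i+1)\tilde b)$ will be called {\em frames}, and the word block keeps
its old meaning. Divide the frame $J=[0,\tilde b)$ into {\em groups\/} of $R$
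consecutive blocks.

{\em Step 1: hiding the new intervals.} The noise of $Z^{(l+1)}$ is the maximum of
two independent $p$-noises. Form patches on the sets $J\cap[2ni,2n(i+2))$, using
the two noises alternately. The set $U_i$ is the union of the present intervals of
length $n$ which lie in $J$ and have left end in $[2ni,2n(i+1))$. It is non-empty
with probability $\varepsilon\le2\kappa n^{1-j}$, so \eqref{eqn:patch} holds for
large $R$. Let $\zeta$ be the maximum of the independently flattened patches. It
is $4p$-sparse.

Let $V$ be the union of the present intervals of lengths $n_1,\dots,n_l$ which are
contained in blocks, and put $W=\zeta\vee V$ on $J$. Call a group {\em whole\/} if,
for each $i$, it is contained in $U_i^*$ or disjoint from it. Each $U_i^*$ has at
most four components, and at most $\tilde b/(2n)$ of these sets are non-empty. So
all but a fraction $4/R$ of the groups are whole. Given the $U_i^*$, the law of $W$
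is invariant under permuting the blocks inside any whole group.

The number $M$ of ones which a flattened patch puts in a set $U_i^*$ of size
$N\ge n$ satisfies $\E{(M/N-p)^2\mid U_i^*}\le1/n+\varepsilon$, because its first
two moments are prescribed. This tends to zero. By exchangeability, any $2b$ of
these bits converge in law to $p$-noise. Hence any two blocks of $W$ in a whole
group converge in law to $\mu\otimes\mu$, uniformly in their positions and in the
$U_i^*$. By Chebyshev's inequality there are numbers $\delta_R\to0$ with the
following property. Given the $U_i^*$, with probability at least $1-\delta_R$ a
given whole group contains each word $\omega\in\{0,1\}^b$ at least
$(1-\delta_R)R\mu(\omega)$ times among its blocks.

{\em Step 2: the trade.} For a set $A$ of positions in a block put
$\chi_A(\omega)=\prod_{t\in A}\omega_t$. Consider the pairs $(T,T')$ of
non-negative functions on $\{0,1\}^b$ such that
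\begin{equation}
\sum_\omega T(\omega)\chi_A(\omega)=\sum_\omega T'(\omega)\chi_A(\omega)
\quad\text{whenever }|A|\le2j.
\label{eqn:trade}
\end{equation}
They form a rational polyhedral cone containing $(\mu,\mu')$. So
$(\mu,\mu')=\sum_i\lambda_i(T_i,T_i')$, a finite sum with $\lambda_i\ge0$ and
integer-valued pairs in the cone. Put
\[
(T,T')=\sum_i\lfloor(1-\delta_R)R\lambda_i\rfloor\,(T_i,T_i').
\]
Regard $T$ and $T'$ as multisets of words. By \eqref{eqn:trade} they have the same
size and the same total number of ones. Also $T\le(1-\delta_R)R\mu$, $T/R\to\mu$
and $T'/R\to\mu'$.

In each whole group whose multiset of blocks contains $T$, replace $T$ by $T'$.
Then put the blocks of every whole group in independent uniformly random order.
Call the result $W'$.

This is a $2j$-copy of $W$. To see why, let $\mathcal G$ be generated by the
$U_i^*$, the multisets of $W$ in the whole groups, and the values of $W$ in the
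other groups. Given $\mathcal G$, the whole groups are in independent uniform order
in both $W$ and $W'$. Take one whole group, with words $\omega^1,\dots,\omega^R$,
and sets $A_1,\dots,A_r$ of positions in $r$ distinct blocks, with
$\sum|A_i|\le2j$. The conditional probability of ones in all these positions is
\[
\frac{1}{R(R-1)\cdots(R-r+1)}\sum_{i_1,\dots,i_r\text{ distinct}}
\chi_{A_1}(\omega^{i_1})\cdots\chi_{A_r}(\omega^{i_r}).
\]
By inclusion--exclusion over coincidences of the indices, this is a fixed
polynomial in the sums $\sum_i\chi_A(\omega^i)$, where $A$ is a union of some of
the $A_i$. These sums are unchanged by the trade, by \eqref{eqn:trade}. Multiplying
over the groups and averaging over $\mathcal G$ proves the claim.

Carry out the construction independently in every frame. Let $E$ be the union of
the present intervals of length $n$ not contained in a frame. Define $Z'_R$ to be
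$W'\vee V^\times\vee E$, shifted by a uniform offset in $[0,\tilde b)$. This is a
block copy of $Z^{(l+1)}$ with block length $\tilde b$. Its law within a frame is
that of $W'$ together with those intervals of $V^\times$ which lie in the frame.

{\em Step 3: convergence.} Fix a finite window. With probability tending to one, it
falls in a whole group where the trade took place, at distance more than $n$ from
the ends of its frame. Given $\mathcal G$ and the offset, the blocks of $W'$ which
meet the window are then drawn without replacement from $R$ words whose empirical
law is within $o(1)$ of $\mu'$. They converge to iid blocks with law $\mu'$. The
offset modulo $b$ is uniform and $V^\times$ is independent of $W'$. Hence
$Z'_R\to Z'$ in law.

{\em Step 4: the uniform bound.} It suffices to bound, for each of $V^\times$, $E$
and $W'$, the probability of at least $\gamma w/3$ ones in the window.

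The set $V^\times$ lies in the union of all present intervals of lengths
$n_1,\dots,n_l$. That union is stationary, has a finite range of dependence, has
mean at most $p<\gamma/3$ and does not depend on $R$. The bound follows.

The set $E$ lies within distance $n$ of the frame boundaries, so it has at most
$2n(w/\tilde b+2)$ slots in the window. For large $R$ and $w\ge24n/\gamma$ this is
below $\gamma w/3$. For $w<24n/\gamma$, the uniform offset makes the window meet $E$
with probability at most $(w+2n)/\tilde b\le C3^{-n}\le Ce^{-\gamma w/24}$.

For $W'$, fix the offset and cover the window by $r\le w/b+2$ blocks. Let $\Sigma$
and $\Sigma'$ be the numbers of ones of $W$ and $W'$ in these blocks, and let
$\mathcal G$ now refer to all frames. The trade preserves the number of ones in each
group, so $\E{\Sigma'\mid\mathcal G}=\E{\Sigma\mid\mathcal G}$. Hoeffding
\cite{hoeffding} showed that a centred sum of $r$ values in $[0,b]$ has moment
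generating function at most $e^{\theta^2b^2r/8}$, whether the values are independent
or sampled without replacement. Apply this to each whole group given $\mathcal G$,
and then apply Jensen's inequality, to get
\[
\E{e^{\theta\Sigma'}}\le e^{\theta^2b^2r/8}\,\E{e^{\theta\Sigma}}.
\]
Now $W\le\zeta+V$ with independent terms. Using \eqref{eqn:sparse} for $\zeta$ and
Hoeffding's bound for the independent blocks of $V$,
\[
\E{e^{\theta\Sigma'}}\le
\exp\left(rb\left(4p(e^\theta-1)+p\theta+\theta^2b/4\right)\right)
\le e^{6p\theta rb}
\]
for a small $\theta>0$ depending only on $b$ and $p$. Since $rb\le w+2b$ and
$6p<\gamma/3$, Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:critical}
Let $j\ge2$ be an integer, let $g$ be a batch distribution with $m<\infty$ and
$\og>1$, and let $0<\rho<1$. There is a source with these batches, this
utilisation and $\E{F^j}=\infty$ which has a stationary ergodic $2j$-copy with
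$\Prob{Q'\ge x}\le Ce^{-c\sqrt x}$.
\end{theorem}

\begin{proof}
For a stationary law $\nu$ on $\{0,1\}^{\mathbb{Z}}$ put
\[
\Phi(\nu)=\sum_{w\ge1}e^{\sqrt w}\,
\nu\left[\text{at least }\gamma w\text{ ones in }[0,w)\right].
\]
The noise $Z^{(0)}$ is a block copy of itself with $b=1$. Its law $\nu_0$ has
$\Phi(\nu_0)<\infty$. In Lemma \ref{lem:step}, the bound \eqref{eqn:uniform} and
dominated convergence show that the value of $\Phi$ for $Z'_R$ tends to its value
for $Z'$. So $n_{l+1}$ and the law $\nu_{l+1}$ of a block copy of $Z^{(l+1)}$ can be
chosen with $\Phi(\nu_{l+1})\le\Phi(\nu_l)+2^{-l}$, and with $\nu_{l+1}$ as close to
$\nu_l$ as desired in the weak topology.

The stationary laws form a compact metric space, in which the ergodic laws are an
intersection of open sets $O_0,O_1,\dots$ \cite{parthasarathy}. Each $\nu_l$ is
ergodic. At stage $l$ choose a closed ball about $\nu_l$, of positive radius at most
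$2^{-l}$, lying in $O_l$ and in the previous ball. Take $\nu_{l+1}$ in its interior.
Then $\nu_l$ converges to a stationary ergodic law $\nu$, and $\Phi(\nu)<\infty$ by
Fatou's lemma. The $Z^{(l)}$ increase to the process $Z^{(\infty)}$ which uses all
the lengths $n_l$. Hence a process $Z'$ with law $\nu$ is a $2j$-copy of
$Z^{(\infty)}$.

The mean of $Z^{(\infty)}$ is at most $3p<\rho/\og$. Choose independent noise $\xi$
so that $Z=Z^{(\infty)}\vee\xi$ has mean $\rho/\og$. This only increases $a_1$, so
$Y=GZ$ is a source with utilisation $\rho$. By \eqref{eqn:cover},
$\tau(\lceil n_l/2\rceil)\ge cn_l^{1-j}$ for all $l$. Thus $n^{j-1}\tau(n)$ does not
tend to zero, so $\E{X^{j-1}}=\infty$ and $\E{F^j}=\infty$.

The process $Y'=G(Z'\vee\xi)$, with independent ingredients, is a stationary ergodic
$2j$-copy of $Y$. It is at most $G\xi+mZ'$, and $G\xi$ is iid with mean at most
$\rho$. If $S'_w\ge w$, then either $G\xi$ sums to at least $(1+\rho)w/2$ or $Z'$ has
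at least $\gamma w$ ones in these $w$ slots. Hence $\Prob{S'_w\ge w}\le Ce^{-\sqrt w}$,
and \eqref{eqn:qup} gives the result.
\end{proof}

\begin{corollary}
Let $s\ge1$. Consider the statement that, for every source and every stationary
$k$-copy, $\E{(Q')^s}$ is finite exactly when $\E{Q^s}$ is finite. It holds if and
only if $k\ge2\lfloor s\rfloor+3$. The same is true if only ergodic copies are
allowed, and if $g$ and $\rho$ are fixed.
\end{corollary}

\begin{proof}
Take $j=\lfloor s\rfloor+1$. Theorem \ref{thm:positive}(a) applies both to a
$(2j+1)$-copy and to the source itself, which gives sufficiency. The source in
Theorem \ref{thm:critical} has $\E{F^{s+1}}=\infty$ and so $\E{Q^s}=\infty$, while
the queue of its $2j$-copy has all moments finite.
\end{proof}

\section{A power law example}
\label{sec:example}

Let $\alpha>0$ and $f_i=Ai^{-\alpha-2}$ for $i\ge1$, with $A>0$ small enough that
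$f_0\ge2^{\alpha+2}A$. Take any bounded batches with $\og>1$ and $\rho<1$. Then $f$
is log-convex and $\tau(n)$ is asymptotic to a multiple of $n^{-\alpha}$, so
$\Prob{Q\ge x}\asymp x^{-\alpha}$. Theorem \ref{thm:convex} applies when
$j<\alpha+1$, and Theorem \ref{thm:positive}(b) applies when $j>\alpha$ and $j\ge2$.

To apply Theorem \ref{thm:three}, note that the renewal equation gives
\[
\sum_{t\ge0}(u_t-\pi_0)z^t=\frac{\pi_0}{\E{z^X}}\sum_{t\ge0}\tau(t+1)z^t.
\]
The sequence $u_t$ is bounded and log-convex, so it is non-increasing. For
$\alpha<1$, Karamata's Tauberian theorem therefore gives
$\Gamma(t)\sim\pi_0^2\tau(t)$. The source is then long-range dependent with Hurst
parameter $1-\alpha/2$. Table \ref{tab:power} collects the conclusions.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & some $k$-copy has & every $k$-copy has\\
 & an exponential tail & $\Prob{Q'\ge x}\ge cx^{-\alpha}$\\ \hline
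$\alpha<1$, any load & $k\le2$ & $k\ge5$\\
$\alpha<1$, load as in \eqref{eqn:load} & $k\le2$ & $k\ge3$\\
$\alpha>1$, not an integer & $k\le2\lfloor\alpha\rfloor+2$ &
$k\ge2\lfloor\alpha\rfloor+3$\\
$\alpha$ an integer & $k\le2\alpha$ & $k\ge2\alpha+3$\\ \hline
\end{tabular}
\end{center}
\caption{Queues of stationary copies of the power law source.}
\label{tab:power}
\end{table}

\section{Conclusions}

For bounded batches, the finiteness criterion contained in \eqref{eqn:clegg} holds
for every stationary process with the five-point distributions of the source. It can
fail, at any load, for an ergodic process with the four-point distributions. For the
moment of order $s\ge1$ the threshold is $2\lfloor s\rfloor+3$. A model may thus
reproduce every correlation of the traffic up to fourth order exactly, and still
predict an infinite mean for a queue which has all its moments.

The source which shows that four points fail has widely separated time scales. For
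the pure power law source the threshold has been found exactly in the second and
third rows of table \ref{tab:power}. It is left open, with three possible values,
when $\alpha$ is an integer and when $\alpha<1$ and \eqref{eqn:load} fails.

\begin{thebibliography}{99}

\bibitem{andersen}
A.~T. Andersen and B.~F. Nielsen.
On the use of second-order descriptors to predict queueing behavior of MAPs.
{\em Naval Research Logistics}, 49:391--409, 2002.

\bibitem{bgp}
I.~Benjamini, O.~Gurel-Gurevich and R.~Peled.
On $k$-wise independent distributions and Boolean functions.
arXiv:1201.3261, 2012.

\bibitem{bkr}
I.~Benjamini, G.~Kozma and D.~Romik.
Random walks with $k$-wise independent increments.
arXiv:math/0405601, 2004.

\bibitem{bivw}
A.~Bogdanov, Y.~Ishai, E.~Viola and C.~Williamson.
Bounded indistinguishability and the complexity of recovering secrets.
In {\em Proc. CRYPTO}, 2016.

\bibitem{dbe}
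N.~G. de Bruijn and P.~Erd\H{o}s.
On a recursion formula and on some Tauberian theorems.
{\em J. Res. Nat. Bur. Standards}, 50:161--164, 1953.

\bibitem{casale}
G.~Casale, E.~Z. Zhang and E.~Smirni.
Trace data characterization and fitting for Markov modeling.
{\em Performance Evaluation}, 67, 2010.

\bibitem{clegg}
R.~G. Clegg.
A discrete-time Markov modulated queuing system with batched arrivals.
arXiv:math/0612476, 2006.

\bibitem{cleggdodson}
R.~G. Clegg and M.~M. Dodson.
A Markov based method for generating long-range dependence.
{\em Phys. Rev. E}, 72:026118, 2005.

\bibitem{clr}
R.~G. Clegg, R.~Landa and M.~Rio.
Criticisms of modelling packet traffic using long-range dependence.
arXiv:0910.0144, 2009. Extended version arXiv:1303.6841.

\bibitem{hajek}
B.~Hajek and L.~He.
On variations of queue response for inputs with the same mean and autocorrelation
function.
{\em IEEE/ACM Trans. on Networking}, 6(5), 1998.

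\bibitem{hall}
P.~Hall and C.~C. Heyde.
{\em Martingale Limit Theory and Its Application}.
Academic Press, 1980.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{jl}
P.~R. Jelenkovi\'c and A.~A. Lazar.
Asymptotic results for multiplexing subexponential on-off processes.
{\em Adv. Appl. Probab.}, 31:394--421, 1999.

\bibitem{kendall}
D.~G. Kendall.
Renewal sequences and their arithmetic.
In {\em Symposium on Probability Methods in Analysis}, Lecture Notes in
Mathematics 31. Springer, 1967.

\bibitem{li}
S.~Li and C.~Hwang.
Queue response to input correlation functions: continuous spectral analysis.
{\em IEEE/ACM Trans. on Networking}, 1(6), 1993.

\bibitem{mandelbrot}
B.~B. Mandelbrot.
Renewal sets and random cutouts.
{\em Z. Wahrsch. Verw. Gebiete}, 22:145--157, 1972.

\bibitem{ppr}
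A.~Pagh, R.~Pagh and M.~Ru\v{z}i\'c.
Linear probing with constant independence.
{\em SIAM J. Comput.}, 39(3), 2009.

\bibitem{parthasarathy}
K.~R. Parthasarathy.
On the category of ergodic measures.
{\em Illinois J. Math.}, 5:648--656, 1961.

\bibitem{pt}
M.~P\u{a}tra\c{s}cu and M.~Thorup.
On the $k$-independence required by linear probing and minwise independence.
In {\em Proc. ICALP}, 2010.

\bibitem{takine}
T.~Takine.
Mean waiting times in discrete-time priority queues with geometrically distributed
idle periods.
arXiv:2604.23572, 2026.

\end{thebibliography}

\end{document}
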